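# Minimal Hankel Bases in Linear Time for Almost Every Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis selection in spectral learning asks for a small sub-block of an empirical Hankel matrix that keeps its numerical rank. We give a deterministic algorithm that always returns a smallest such sub-block, together with a minimal weighted automaton for the sample. For Lebesgue-almost every Hidden Markov Model over a fixed alphabet, it runs in linear time on the string frequencies of an i.i.d. sample, with probability tending to one as the sample size $n$ grows. The reason is that repeatedly pivoting on rows and columns with a single non-zero entry leaves a matrix whose size is bounded in probability. For the same sources, the gap between structural and numerical rank is bounded in probability, and every full-rank sub-block estimates the entire infinite Hankel matrix at rate $n^{-1/2}$.

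## 1 Introduction

Spectral methods learn a Hidden Markov Model (HMM) or a weighted automaton by factorizing a Hankel matrix of string statistics (Bailly et al., 2009; Hsu et al., 2012). The matrix of all observed prefixes and suffixes has dimension-free guarantees (Denis et al., 2016), but it is expensive to factorize. One therefore looks for a small sub-block of the same rank, called a *basis*.

Existing methods give up either exactness or speed. Balle et al. (2012) sample prefixes and suffixes at random. Quattoni et al. (2017) use a maximum matching, which preserves the structural rank, and they leave open how far this is from the numerical rank. Zhao and Penn guarantee full numerical rank by divide and conquer. For a matrix of rank $r$ with row set $\mathcal P$ and column set $\mathcal S$, their deterministic bound for a minimal basis is $O(|\mathcal P||\mathcal S|r\log r)$. The randomized algorithm of Cheung et al. (2013) takes time $\tilde O(N+r^\omega)$, where $N$ is the number of non-zero entries and $\omega$ is the matrix multiplication exponent.

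Our starting point is the leaf removal procedure of Karp and Sipser (1981), whose effect on rank is well known (Bauer and Golinelli, 2001). It reduces a sparse matrix to a *core*. In an Erdős–Rényi graph the core has linear size once the mean degree exceeds $e$. Glasgow et al. (2023) determine the rank of such graphs away from this threshold. Liu et al. (2012) predicted that networks with pure power-law degrees have no core, and Chatterjee et al. (2025) treat bounded-degree configuration models. These results do not cover Hankel matrices, where the degrees are heavy-tailed and each sampled string creates many dependent entries.

We prove that for almost every HMM, and almost every $k$-gram model, **the core of the empirical Hankel matrix stays bounded in probability as the sample grows**. An exact minimal basis and a minimal automaton can therefore be computed deterministically in time $O(N)$, with probability tending to one. This is optimal, and on these sources $r^\omega$ is polynomially larger than $N$. We also give a statistical reason to ask for full rank: what a basis discards is no larger than the sampling noise.

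The source is fixed throughout, and constants depend on it. Some sources must be excluded, since we exhibit a one-state model with a large core. We work with frequencies of whole strings, as in the formal setting of Zhao and Penn, and do not treat truncated substring counts.

## 2 Preliminaries

### 2.1 Notation

The alphabet $\Sigma$ is fixed, $|\Sigma|\ge2$, and $\epsilon$ is the empty string. The source $f$ is a probability distribution on $\Sigma^*$ with full support. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $f$, and $A\asymp B$ if also $B\lesssim A$. The sample size $n$ is assumed large, and *whp* means with probability tending to one. Arithmetic operations have unit cost.

### 2.2 Weighted Automata and Sources

A weighted automaton (WA) computes $w\mapsto\alpha_0^\top A_w\alpha_\infty$, where $A_w$ is the product of the transition matrices of the letters of $w$. The least possible number of states is the rank of the Hankel matrix (Fliess, 1974).

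We need two properties of the source. Neither requires finite rank, and both are preserved by reversing all strings.

**(A) Bounded dependence.** There is $\kappa$ such that $\kappa^{-1}f(p)f(s)\le f(ps)\le\kappa f(p)f(s)$ for all $p,s$.

**(B) Aperiodicity.** Say that $w$ has *rate* $\rho\in(0,1)$ if $f(pw^{j+1}s)/f(pw^js)\to\rho$ as $j\to\infty$, uniformly in $p,s$. There are two strings with rates $\rho_1,\rho_2$ such that $\log\rho_1/\log\rho_2$ is irrational.

An HMM in state $i$ stops with probability $e_i$. Otherwise it emits $\sigma$ with probability $O(i,\sigma)$ and moves to $j$ with probability $\Pi(i,j)$.

**Proposition 1.** *For any number of states, (A) and (B) hold for Lebesgue-almost every choice of HMM parameters. They also hold for almost every $k$-gram model.*

*Proof.* We may assume that all parameters are interior, so each $A_\sigma(i,j)=(1-e_i)O(i,\sigma)\Pi(i,j)$ is positive. The coordinates of $\alpha_0^\top A_p$ are then within a constant factor of each other, and so are those of $A_s\alpha_\infty$. This gives (A).

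By the Perron–Frobenius theorem, the entrywise ratios of $A_\sigma^{j+1}$ to $A_\sigma^j$ tend to the spectral radius $\rho_\sigma$. Hence $\sigma$ has rate $\rho_\sigma$. For distinct letters $\sigma,\sigma'$, the ratio $\log\rho_\sigma/\log\rho_{\sigma'}$ is analytic in the parameters. It is non-constant, as one sees by giving $O$ equal rows and varying them. So it is irrational almost everywhere.

In a $k$-gram model with positive parameters, $f(ps)$ and $f(p)f(s)$ differ in $O(k)$ factors, and $\sigma$ has rate $\Pr(\sigma\mid\sigma^{k-1})$. The same conclusion follows. □

### 2.3 Hankel Matrices and Underlying Graphs

Let $W$ be a sample of $n$ strings, given as a list of distinct strings with their counts. The empirical Hankel matrix has entries $\mathbf H(p,s)=\mathrm{count}(ps)/n$, and that of the source has entries $\mathbf H_f(p,s)=f(ps)$. Put $r=\operatorname{rank}\mathbf H$. The number $N$ of non-zero entries is the sum of $|w|+1$ over the list, so it is the size of the input.

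A pair $(P,S)$ is a *basis* if the sub-block $\mathbf H^{(P,S)}$ has rank $r$. It is *minimal* if $|P|=|S|=r$.

The bipartite graph $G$ has one copy of $\Sigma^*$ for prefixes and one for suffixes. The pair $\{p,s\}$ *spells* $ps$, and it is an edge if $ps\in W$. The *structural rank* is the size of a maximum matching of $G$.

In the *Poisson model*, the counts are independent Poisson variables with means $nf(w)$. Barbour and Hall (1984) show that $d_{TV}(\mathrm{Bin}(n,\pi),\mathrm{Poisson}(n\pi))\le\pi$. Given their total, the counts of any set of strings have the same law in both models. This yields the following transfer principle.

**(P)** If an event depends only on the counts of a set of strings of total probability $\pi$, its probabilities in the i.i.d. and Poisson models differ by at most $\pi$.

## 3 Properties of Hankel Matrices

We begin with properties that hold for every sample. *Leaf removal* repeatedly deletes a vertex $u_i$ of degree one together with its neighbour $v_i$. When no such vertex remains, the non-isolated vertices form the *core*. The core has minimum degree at least two, and we write $c$ for its number of vertices.

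Borrowing a term from coding theory (Di et al., 2002), call a vertex set a *stopping set* if no vertex has exactly one neighbour in it. A union of stopping sets is a stopping set, so there is a largest one, $Z$. Vertices outside $Z$ are *forced*.

**Proposition 2.**

1. *The neighbours of $u_i$ in $G$ lie in $\{v_1,\dots,v_i\}$.*
2. *$Z$ contains every undeleted vertex and no $v_i$. It contains $u_i$ whenever $v_i$ has a neighbour in $Z$. The edges of the core are exactly the edges with both ends in $Z$.*
3. *A forced row or column is not in the span of the others, so it belongs to every basis.*
4. *If a prefix $p$ is in $Z$, then so is $p\sigma$ for every letter $\sigma$.*

*Proof.* (1) Any neighbour of $u_i$ other than $v_i$ was deleted at a step $j<i$. It is not $u_j$, whose only neighbour at that step was $v_j$.

(2) If $i$ were least with $v_i\in Z$, then $u_i$ would have exactly one neighbour in $Z$. Now add all undeleted vertices to $Z$, and keep adding $u_i$ whenever $v_i$ has a neighbour in the current set. In the resulting set, an undeleted vertex has zero or at least two neighbours, and each $u_i$ has none. If $v_i$ has a neighbour in the set, then $u_i$ is in it. Whether $u_i$ was added or was already in $Z$, the vertex $v_i$ has a second neighbour there. So the set is a stopping set and equals $Z$. The last assertion follows from (1).

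(3) The support of a linear dependency is a stopping set.

(4) Let $Z_P$ be the set of prefixes in $Z$. The neighbours of $s$ in $Z_P\sigma$ correspond to those of $\sigma s$ in $Z_P$. So $Z_P\sigma$ is a stopping set. □

We turn to $\mathbf H_f$. The next proposition is a form of Zipf's law, which is classical for random typing and Markov sources (Miller, 1957; Rouault, 1978). For $0<t<f(\epsilon)$, let $C(t)$ consist of the strings of probability at most $t$ whose proper prefixes all have probability greater than $t$. This set is prefix-free.

**Proposition 3.** *Assume (A). There is $\beta\in(0,1)$ such that, for $\gamma\in\{1,2,3\}$:*

1. *$|C(t)|\asymp t^{-\beta}$, and $f\asymp t$ on $C(t)$.*
2. *For all $t>0$, we have $|\{w:f(w)\ge t\}|\lesssim t^{-\beta}$ and $\sum_{f(w)\le t}f(w)^\gamma\lesssim t^{\gamma-\beta}$. The second bound is tight for $t<f(\epsilon)$.*
3. *For $t\ge1$, we have $\sum_wf(w)^\gamma e^{-tf(w)}\asymp t^{\beta-\gamma}$.*

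*Proof.* For $b\in[0,1]$, let $F_\ell(b)=\sum_{|w|=\ell}f(w)^b$. By (A), $F_{k+\ell}$ is within a factor $\kappa$ of $F_kF_\ell$. Fekete's lemma gives a function $\psi$ with $|\log F_\ell(b)-\ell\psi(b)|\le\log\kappa$. As a uniform limit, $\psi$ is continuous. We have $\psi(0)>0$, and $\psi(1)<0$ because $\sum_\ell F_\ell(1)=1$. Choose $\beta$ with $\psi(\beta)=0$, so that $F_\ell(\beta)\asymp1$.

If $y\sigma\in C(t)$, then $f(y\sigma)\ge\kappa^{-1}tf(\sigma)\gtrsim t$. The set $C(t)$ is the leaf set of a finite full $|\Sigma|$-ary tree. For $\ell$ beyond the depth of that tree,
$$1\asymp F_\ell(\beta)\asymp\sum_{y\in C(t)}f(y)^\beta F_{\ell-|y|}(\beta)\asymp|C(t)|\,t^\beta .$$

If $f(w)\ge t$, every prefix of $w$ has probability at least $t/\kappa$. So $w$ is an internal node of the tree of $C(tf(\epsilon)/2\kappa)$, which has fewer internal nodes than leaves. The other upper bounds follow by summing over dyadic ranges of $f$. The lower bounds follow by restricting the sums to $C(t)$ and $C(f(\epsilon)/2t)$, respectively. □

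The expected vocabulary size is of order $\sum_w\min(1,nf(w))\asymp n^\beta$, so $\beta$ is the exponent in Heaps' law.

Estimates up to constants will not suffice, and (B) supplies a sharper one. A *profile* is a function $a(p)=\sum_s\mu_sf(ps)$ with $\mu_s\ge0$ and $a(\epsilon)=1$. Every profile satisfies $\kappa^{-1}f\le a\le\kappa f$.

**Proposition 4.** *Assume (A) and (B). There is $t_0$ such that for all profiles $a,b$ and all $t\ge t_0$,*
$$\sum_pa(p)\,tb(p)\,e^{-tb(p)}\le(1-\beta/2)\sum_pa(p)e^{-tb(p)}.$$

This is a renewal theorem in the spirit of Lalley (1989). We prove it by adapting the maximum principle of Choquet and Deny (1960).

*Proof.* Suppose that $a_k,b_k$ and $t_k\to\infty$ violate the inequality. For $y\in\Sigma^*$ and $t>0$, put
$$g_k(y,t)=t_k^{1-\beta}\sum_pa_k(yp)\exp(-t\,t_kb_k(yp)).$$
The violation says that $-\partial_tg_k(\epsilon,1)>(1-\beta/2)g_k(\epsilon,1)$.

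Both $a_k(yp)$ and $b_k(yp)$ are of order $f(y)f(p)$. By Proposition 3, $g_k(y,t)\asymp f(y)^\beta t^{\beta-1}$ for fixed $y,t$ and large $k$, with constants independent of $y,t$. Each $g_k(y,\cdot)$ is convex and decreasing. A diagonal subsequence therefore converges for all $y,t$ to a function $g$, convex and decreasing in $t$, with
$$g(y,t)\asymp f(y)^\beta t^{\beta-1},\qquad g(y,t)=\sum_\sigma g(y\sigma,t).\tag{1}$$
The identity holds because the term $p=\epsilon$ of $g_k$ tends to zero. Convexity gives $t|\partial_tg(y,t)|\le2g(y,t/2)\lesssim g(y,t)$. Thus $\log g$ is Lipschitz in $\log t$, uniformly in $y$.

Let $w$ have rate $\rho$, and put $Q(y,t)=g(y,\rho t)/g(y,t)$. By (1), $Q$ is bounded above and away from zero. The ratios $a_k(yw^{j+1}p)/a_k(yw^jp)$ tend to $\rho$ as $j\to\infty$, uniformly in $k,y,p$, and the same holds for $b_k$. Together with the Lipschitz bound, this gives
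$$g(yw^{j+1},t)=(1+o(1))\,\rho\,g(yw^j,\rho t)=(1+o(1))\,\rho\,Q(yw^j,t)\,g(yw^j,t),$$
uniformly in $y,t$. So for each $J$ there is $j$ such that, for all $y,t$,
$$\prod_{i=j}^{j+J-1}\rho\,Q(yw^i,t)\asymp\frac{g(yw^{j+J},t)}{g(yw^j,t)}\asymp\rho^{\beta J},\tag{2}$$
with constants independent of $J$.

By (1), $Q(y,t)$ is an average of the values $Q(y\sigma,t)$, with weights $g(y\sigma,t)/g(y,t)\ge\delta$ for some constant $\delta>0$. Let $M$ be either the supremum or the infimum of $Q$. Then
$$|M-Q(yz,t)|\le\delta^{-|z|}\,|M-Q(y,t)|.$$
We can thus choose $(y,t)$ so that all the values of $Q$ in (2) are arbitrarily close to $M$. Hence $(\rho M)^J\asymp\rho^{\beta J}$ for every $J$, and $M=\rho^{\beta-1}$. So $Q$ is identically $\rho^{\beta-1}$.

It follows that the continuous function $t^{1-\beta}g(\epsilon,t)$ is invariant under $t\mapsto\rho_1t$ and $t\mapsto\rho_2t$. By (B), it is constant. When convex functions converge to a differentiable limit, their derivatives converge too. Therefore $-\partial_tg_k(\epsilon,1)/g_k(\epsilon,1)\to1-\beta$, a contradiction. □

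## 4 A Leaf-Removal Algorithm for Basis Selection

### 4.1 A High Level Description of the Algorithm

The algorithm has no parameters and does not use the source. It needs elimination only on the core.

**Algorithm 1** LEAF-BASIS$(W)$

```
1: build G from the prefix trie and the suffix trie of W
2: P ← ∅, S ← ∅
3: while some vertex u has exactly one neighbour v do
4:     add the prefix among u, v to P and the suffix to S
5:     delete u and v
6: find a largest non-singular sub-block (P_c, S_c) of the core
   by exact Gaussian elimination
7: return (P ∪ P_c, S ∪ S_c)
```

**Proposition 5.** *On every sample, LEAF-BASIS returns a minimal basis in time $O(N+c^3)$. A minimal WA for the empirical distribution, in sparse form, can be built within the same bound. The structural rank lies between $r$ and $r+c/2$.*

*Proof.* At step $i$, the row or column of $u_i$ has a single non-zero entry. Using it to clear the line of $v_i$ changes no other entry, so the deletion lowers the rank by exactly one. The returned sub-block is therefore $r\times r$. Expanding its determinant along $u_1,u_2,\dots$ shows that it is non-singular. With a queue of leaves, lines 1–5 cost $O(N)$, and line 6 costs $O(c^3)$.

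At each step, some maximum matching contains $u_iv_i$. So each deletion also lowers the structural rank by one, and the gap between the two ranks equals the gap in the core.

For the automaton, consider three kinds of row vectors:

- (a) the rows $\mathbf H(p,:)$ with $p$ forced;
- (b) the unit vectors $\mathbf e_s$, where $s$ is a forced suffix with a neighbour in $Z$;
- (c) the rows of the core indexed by $P_c$, extended by zeros.

Let $\mathcal V$ be the span of the rows indexed by $Z$. By Proposition 2, a suffix in (b) is some $v_i$ with $u_i\in Z$. The row of $u_i$ is supported on $v_i$ and on earlier suffixes of kind (b). By induction, the vectors (b) lie in $\mathcal V$. Every row indexed by $Z$ is a combination of these vectors and at most one row of the core. So (b) and (c) form a basis of $\mathcal V$. By Proposition 2(3), adding (a) gives a basis of the row space.

The shift $D_\sigma h(s)=h(\sigma s)$ sends $\mathbf H(p,:)$ to $\mathbf H(p\sigma,:)$, and it preserves $\mathcal V$ by Proposition 2(4). Let $A_\sigma$ represent $D_\sigma$ in this basis, let $\alpha_0$ represent $\mathbf H(\epsilon,:)$, and let $\alpha_\infty$ be evaluation at $\epsilon$. This WA has $r$ states and computes $w\mapsto\mathbf H(w,\epsilon)$.

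To write it down, we need the coordinates of $\mathbf H(\epsilon,:)$ and of the shifted basis vectors. These vectors have $O(N)$ non-zero entries in total, and each is of kind (a) or lies in $\mathcal V$. For a vector in $\mathcal V$, the coordinates (b) are entries of the vector. The coordinates (c) take time $O(c^2)$, using the inverse of the block $(P_c,S_c)$. Only $O(c)$ of the required vectors in $\mathcal V$ are non-zero on the core columns, which gives the bound. □

### 4.2 Simple Case with a Single State

The following calculation motivates the analysis and is not used in the proofs. With one state, $f(ps)$ is proportional to $f(p)f(s)$. Imagine that edges were independent with intensities $x_ux_v/m$, and that the weights $x$ had exactly the density $mx^{-1-\beta}$. The recursion of Karp and Sipser for leaf removal would then be
$$T\mapsto\int_0^\infty xe^{-Tx}\,x^{-1-\beta}\,dx=\Gamma(1-\beta)\,T^{\beta-1}.$$
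This map contracts $\log T$ by the factor $1-\beta$. The instability that creates the Erdős–Rényi core would never occur.

If the probabilities lie on a geometric progression, no such density exists, and the conclusion can fail.

**Proposition 6.** *Let $|\Sigma|=10^4$ and $f(w)=(1-|\Sigma|^{-1})|\Sigma|^{-2|w|}$, which satisfies (A). Along the sample sizes $n=100|\Sigma|^{3\ell}$, we have $c\gtrsim n^{1/3}$ whp.*

*Proof.* Put $h=|\Sigma|^\ell$ and $k=h/10$. The estimates below concern strings of length at least $\ell$, so by (P) we may use the Poisson model. If $|p|=\ell$ and $|s|=\ell+j$, the count of $ps$ has mean $\mu|\Sigma|^{-2j}/h$, where $99\le\mu\le100$.

Fix a set $X$ of $k$ prefixes of length $\ell$. Call a suffix a *witness* if its neighbours of length $\ell$ form a non-empty subset of $X$. These events are independent, and their probabilities sum to at most
$$2he^{-0.9\mu}+k\mu\sum_{j\ge1}|\Sigma|^{-j}\le0.011k.$$
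So the probability that some $X$ has $k$ witnesses is at most $(10e)^k(0.011e)^k=o(1)$.

One obtains $Z$ from the set of all vertices by repeatedly removing a vertex that is the only remaining neighbour of another. The first $k$ prefixes of length $\ell$ removed would have $k$ distinct witnesses. Hence whp fewer than $k$ of these prefixes are forced, and likewise for suffixes.

Finally, except with probability $4^he^{-\mu h/4}=o(1)$, any $h/2$ prefixes and $h/2$ suffixes of length $\ell$ span an edge. By Proposition 2(2), the core then contains at least $0.4h$ prefixes. □

### 4.3 General Case

**Theorem 1.** *Let $f$ satisfy (A) and (B), and let $W$ consist of $n$ independent strings drawn from $f$. For all $t\ge1$,*
$$\Pr(c>t)\lesssim t^{-1}+n^{-(1-\beta)/(2-\beta)}.$$

We first show that all frequent prefixes and suffixes are forced. For the remaining vertices we establish a contraction, transfer it to the dependent graph $G$, and count walks in the core. We work in the Poisson model until the last step.

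Put
$$\tau=n^{-1/(2-\beta)},\qquad m=\tau^{-\beta},\qquad K=(\log n)^{2/\beta},$$
so that $n\tau^2=1/m$. The *weight* of a vertex is $x_v=f(v)/\tau$. A vertex is *heavy* if $x_v>K$ and *light* otherwise. For $u,v$ on opposite sides, let $\lambda(u,v)$ be the mean count of the string they spell, so that $\lambda(u,v)\asymp x_ux_v/m$. For $u,v$ on the same side, set $\lambda(u,v)=0$. On either side, Proposition 3 gives
$$\sum_{v\text{ light}}x_v^\gamma\asymp mK^{\gamma-\beta},\qquad\sum_vx_v^\gamma e^{-Tx_v}\asymp mT^{\beta-\gamma}\quad(T\ge\tau).\tag{3}$$

Let $G'$ be the subgraph induced by the light vertices, and let $Z'$ be its largest stopping set. Let $\mathcal E$ be the event that every heavy vertex $v$ has a neighbour of weight at most $1$ whose other neighbours are all strictly heavier than $v$.

**Lemma 1.** *$\Pr(\mathcal E)\ge1-1/n$, and $Z\subseteq Z'$ on $\mathcal E$.*

*Proof.* By symmetry, consider a suffix $s$ of weight $x>K$. The set $C(\tau x^{\beta-1})$ contains $\gtrsim m$ prefixes, each of weight at most $1$ and of order $x^{\beta-1}$. For each such $p$,
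$$\sum_{s':\,x_{s'}\le x}\lambda(p,s')\lesssim1,\qquad\lambda(p,s)\asymp x^\beta/m\le1.$$
So $s$ is the unique lightest neighbour of $p$ with probability $\gtrsim x^\beta/m$. These events are independent, because the prefixes form a prefix-free set. They all fail with probability $\exp(-\Omega(K^\beta))=\exp(-\Omega(\log^2n))$. A union bound over the $O(m)$ heavy vertices proves the first claim.

On $\mathcal E$, induction on decreasing weight shows that no heavy vertex is in $Z$. Then $Z$ is a stopping set of $G'$. □

For a non-negative function $h$ on the vertices, define
$$\Psi h(v)=\sum_{u\text{ light}}\lambda(v,u)e^{-h(u)}.$$
Let $\phi_0=0$ and $\phi_{k+1}=\Psi\phi_k$. Put
$$R=2\lceil\log\log n\rceil,\qquad\phi=\phi_R,\qquad q(v)=e^{-\phi(v)}+m^{-1/5}.$$

**Lemma 2.** *We have $\phi(v)\asymp x_v$. Moreover, with $\theta=1-\beta/4$,*
$$\sum_{u\text{ light}}\lambda(v,u)\,q(u)\,\phi(u)\le\theta\,\phi(v)\quad\text{for every }v.\tag{4}$$

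*Proof.* Call $h$ *admissible* if on each side it equals $T/\tau$ times a profile, with a *scale* $T\ge K^{\beta-1}$ that may depend on the side. On the suffix side we use profiles of the reversed source.

Let $h$ be admissible, with scale $T$ on the side opposite to $v$. By (3), the sum of $\lambda(v,u)e^{-h(u)}$ over all $u$ is of order $T^{\beta-1}x_v$, and the same holds with $h/2$ in place of $h$. Heavy vertices have $h(u)\ge K^\beta/\kappa$, so they contribute a fraction $O(e^{-K^\beta/2\kappa})=o(1)$ of this sum.

The function $u\mapsto\lambda(v,u)/(nf(v))$ is a profile, and $T/\tau\to\infty$. With $\theta_0=1-\beta/3$, Proposition 4 now gives
$$\Psi h(v)\asymp T^{\beta-1}x_v,\qquad\sum_{u\text{ light}}\lambda(v,u)h(u)e^{-h(u)}\le\theta_0\Psi h(v).\tag{5}$$
For $t\ge1$ the function $th$ is also admissible, so $\frac{d}{dt}\log\Psi(th)(v)\ge-\theta_0/t$. Integrating,
$$\Psi(th)\ge t^{-\theta_0}\Psi h.\tag{6}$$

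Each $\phi_k$ with $k\ge1$ is a multiple of a profile on each side. By (3) and (5), $\phi_1\asymp K^{1-\beta}x$ and $\phi_2\asymp K^{-(1-\beta)^2}x$. Since $\Psi$ reverses order and $\phi_0=0$, we have $\phi_2\le\phi_k\le\phi_1$ for $k\ge1$. All these functions are therefore admissible.

In each consecutive pair $\phi_k,\phi_{k+1}$, the function with even index is the smaller. By (6), if one pair is within a factor $t$, the next is within a factor $t^{\theta_0}$. Starting from $\phi_1\le K^2\phi_2$, we obtain
$$\phi\le\Psi\phi\le K^{2\theta_0^{R-1}}\phi=(1+o(1))\phi.\tag{7}$$
By (5) and (7), the two scales of $\phi$ satisfy $T\asymp(T')^{\beta-1}$ and $T'\asymp T^{\beta-1}$. Hence $T,T'\asymp1$, and $\phi\asymp x$.

The term $e^{-\phi(u)}$ of $q$ contributes at most $(\theta_0+o(1))\phi(v)$ to (4). The term $m^{-1/5}$ contributes $O(m^{-1/5}K^2x_v)=o(\phi(v))$. □

We next handle the dependence between edges. An *extension* of a prefix $p$ is a prefix $py$, and an extension of a suffix $s$ is a suffix $ys$, where $y$ may be empty. Two vertices are *related* if one extends the other. We use two facts.

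- If two pairs spell the same string, their prefixes are related and so are their suffixes.
- By (A), the extensions of $v$ have total weight at most $\kappa x_v$. The light vertices related to a light $v$ have total weight at most $\kappa K$, since they all extend the shortest one among them.

Put $L=\lceil\log^2n\rceil$.

**Lemma 3.** *Let $v_0,\dots,v_k$ be light vertices on alternating sides, with $0\le k\le L$. Let $U$ be a pairwise unrelated subset of them. Then*
$$\Pr\big(U\subseteq Z'\mid v_0\cdots v_k\text{ is a walk in }G'\big)\le\prod_{v\in U}q(v).$$

*Proof.* Consider a random tree $\mathcal T_v$ with root labelled $v$. A node labelled $u$ at depth less than $R$ has $\mathrm{Poisson}(\lambda(u,z))$ children labelled $z$, independently for each light $z$. A node at even depth is *good* if it has a child all of whose children are good. In particular, nodes at depth $R$ are not good.

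Take a node labelled $u$ at depth $R-j$. By induction and Poisson thinning, $e^{-\phi_j(u)}$ is the probability that it is not good when $j$ is even, and the probability that all its children are good when $j$ is odd. So the root fails to be good with probability $e^{-\phi(v)}$. Each node has $O(K^2)$ children in expectation, so $\mathbb E|\mathcal T_v|=n^{o(1)}$.

*The exploration.* Initially the vertices of the walk are *known*, and the strings its edges spell are *inspected*. For each $v\in U$ in turn, run a breadth-first search from $v$, opening the vertices at depth less than $R$.

To open $u$, go through the light vertices $z$ on the other side in a fixed order. If the string of $\{u,z\}$ is uninspected, inspect it and let $\xi$ be its count. Otherwise, let $\xi$ be a new independent $\mathrm{Poisson}(\lambda(u,z))$ variable. If $\xi>0$, then $z$ becomes known as a child of $u$. Abort the current search at once if any of the following occurs:

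- $\xi\ge2$;
- a child is related to a previously known vertex;
- the search has produced more than $m^{1/4}$ children.

Conditionally on all earlier searches, the current one follows the law of $\mathcal T_v$ until it aborts. At most $O(Lm^{1/4})$ vertices are ever known. So each opening triggers the first rule with probability $O(K^4/m)$ and the second with probability $O(Lm^{1/4}K^2/m)$. By Markov's inequality, the third rule applies with probability at most $m^{-1/4}n^{o(1)}$. The search therefore aborts with probability at most $m^{-1/5}$.

It remains to show that a completed search with a good root certifies $v\notin Z'$. Note that the opened vertices of all the searches are pairwise unrelated.

*Every tree edge is an edge of $G'$.* Suppose that the string of $\{u,z\}$ was inspected before $u$ was opened. It either belongs to the walk or was inspected when another vertex was opened. That vertex is unrelated to $u$, so it lies on the side of $z$. In both cases $z$ is related to a known vertex, and $\xi>0$ would have caused an abort.

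*An opened non-root vertex $u$ has no neighbours in $G'$ besides its parent and children.* Let $\{u,z\}$ be an edge, with $z$ not a child of $u$. Its string was inspected before $u$ was opened. It does not belong to the walk, since $u$ is unrelated to all $v_i$. So it was inspected on opening some $z'$ on the side of $z$, and it produced a child $u'$ related to $u$. If this were not the step that produced $u$, the later of the two steps would have aborted the current search. Hence $u'=u$, and $z=z'$ is the parent of $u$.

Now argue upwards from the bottom of the tree. A good node has a child whose other neighbours are good, and hence outside $Z'$. Since $Z'$ is a stopping set, the node itself is outside $Z'$. Thus each search certifies $v\notin Z'$ with conditional probability at least $1-q(v)$, and the lemma follows. □

*Proof of Theorem 1.* Call a non-backtracking walk $v_0\cdots v_k$ with $k\le L$ *stopped* if $v_0,\dots,v_{k-1}$ are pairwise unrelated, and either $k=L$ or $v_k$ is related to an earlier vertex. Let $X$ count the stopped walks of $G'$ that lie in $Z'$. The core has minimum degree at least two, so each of its edges begins a stopped walk within the core. By Lemma 1, $c\le X$ on $\mathcal E$. We show that $\mathbb EX\lesssim1$.

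The edges of a stopped walk spell distinct strings. Indeed, suppose that $v_{i-1}v_i$ and $v_{j-1}v_j$ spell the same string, with $i<j$. Then $v_{j-1}$ is related to $v_{i-1}$ or $v_i$. This forces $i=j-1$ and $v_j=v_{j-2}$, which is backtracking. So a given stopped walk is present with probability at most $\prod_i\lambda(v_{i-1},v_i)$.

All sums below run over light vertices. For $j\ge1$, put
$$\Lambda_j(y,z)=\sum_{u_1,\dots,u_{j-1}}\lambda(y,u_1)q(u_1)\lambda(u_1,u_2)\cdots q(u_{j-1})\lambda(u_{j-1},z).$$
Starting from $\lambda(u,z)\lesssim\phi(u)x_z/m$ and applying (4) repeatedly, we get
$$\Lambda_j(y,z)\lesssim\theta^jx_yx_z/m.\tag{8}$$
By (3) and Lemma 2,
$$\sum_vx_v^\gamma q(v)\lesssim m\qquad(\gamma=1,2,3).\tag{9}$$
An initial segment $v_0\cdots v_i$ ending at $y$ therefore contributes a factor $\lesssim\theta^i(1+x_y)$. The factor is $\sum_vq(v)\Lambda_i(v,y)$ if $i\ge1$, and $1$ if $i=0$. There are three cases for the last vertex $z=v_k$.

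*Case 1: $z$ is related to no earlier vertex.* Then $k=L$. Apply Lemma 3 to the interior vertices. The expected number of such walks is at most
$$\sum_{y,z}\Lambda_L(y,z)\lesssim\theta^LmK^2=o(1).$$

*Case 2: $z$ is related to exactly one earlier vertex $y=v_i$.* Write $\{y,z\}=\{a,b\}$, where $b$ extends $a$. Apply Lemma 3 to all vertices of the walk, omitting $b$ if $b\ne a$. For fixed $i,k$, the expected number is
$$\lesssim\frac{\theta^k}{m}\sum_a(1+x_a)x_aq(a)\sum_{b\text{ extends }a}x_b\lesssim\frac{\theta^k}{m}\sum_a(1+x_a)x_a^2q(a)\lesssim\theta^k.$$

*Case 3: $z$ is related to $y=v_i$ and $y'=v_j$, with $i<j<k$.* Since $y$ and $y'$ are unrelated, both extend $z$. Apply Lemma 3 to the vertices other than $y,y',z$. For fixed $i,j,k$, the expected number is
$$\lesssim\frac{\theta^k}{m^2}\sum_z\ \sum_{y,y'\text{ extend }z}(1+x_y)x_yx_{y'}^2x_z\lesssim\frac{\theta^kK^2}{m^2}\sum_zx_z^3\lesssim\frac{\theta^kK^5}{m}.$$

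Since $\sum_kk^2\theta^k$ converges, $\mathbb EX\lesssim1$. In the Poisson model, the probability that $\mathcal E$ fails or $X>t$ is thus $O(1/t+1/n)$.

Both $\mathcal E$ and $G'$ depend only on strings of probability at most $\kappa\tau$. These strings have total probability $O(\tau^{1-\beta})$, so (P) completes the proof. □

### 4.4 Run-time Complexity

**Theorem 2.** *Let $W$ be an i.i.d. sample from a source satisfying (A) and (B), such as almost any HMM or $k$-gram model. Then whp a minimal basis and a minimal WA for $W$ are computed deterministically in time $O(N)$. The difference between the structural and numerical ranks of $\mathbf H$ is bounded in probability.*

*Proof.* By Theorem 1, $c$ is bounded in probability. Since $f$ has infinite support, $N\to\infty$ in probability. So $c^3\le N$ whp, and Propositions 1 and 5 apply. □

Only the running time is probabilistic. The output is correct on every sample.

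The gain over the bound $\tilde O(N+r^\omega)$ is polynomial for each of these sources. All heavy prefixes are forced whp, so $r\gtrsim mK^{-\beta}$. For every fixed $b\in(\beta,1]$, Proposition 3 gives $\mathbb EN\le\sum_{p,s}(nf(ps))^b=O(n^b)$. Hence, whp,
$$r^\omega\ge r^2\ge N^{2/(2-\beta)-o(1)}.$$

## 5 Statistical Evaluation

LEAF-BASIS ignores frequencies when it removes leaves, so one might fear that it discards informative rows. We show that no basis can discard much. Let $\mathbf H[P,S]$ be $\mathbf H$ with all entries outside $P\times S$ set to zero, and let $\|\cdot\|_F$ be the Frobenius norm.

**Theorem 3.** *Let $W$ be an i.i.d. sample from a source satisfying (A) and (B). For $t\ge1$, with probability $1-O(t^{-2})-o(1)$, every basis $(P,S)$ of $\mathbf H$ satisfies*
$$\|\mathbf H[P,S]-\mathbf H_f\|_F\le t/\sqrt n.$$
*Conversely, any matrix within Frobenius distance $O(n^{-1/2})$ of $\mathbf H_f$ has $\Omega(\mathbb Er)$ non-zero rows.*

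*Proof.* Let $Y=\sum_{v\in Z'}f(v)^2$. In the Poisson model, Lemma 3 with $k=0$ and (9) give $\mathbb EY\lesssim\tau^2m=1/n$.

On $\mathcal E$, every vertex omitted from a basis lies in $Z\subseteq Z'$, by Proposition 2(3). By (A), the row or column of $\mathbf H_f$ indexed by $v$ has squared norm at most $\kappa^2f(v)^2$. So, simultaneously for all bases,
$$\|\mathbf H[P,S]-\mathbf H_f\|_F^2\le\|\mathbf H-\mathbf H_f\|_F^2+\kappa^2Y.$$
In the i.i.d. model, the first term has expectation at most $\sum_{p,s}f(ps)/n\le\kappa/n$. Markov's inequality for both terms, with (P) for $Y$ and $\mathcal E$, proves the first claim.

For the converse, let a matrix have at most $h\ge1$ non-zero rows. Choose $t'\asymp h^{-1/\beta}$ with $|C(t')|\ge2h$. At least $h$ rows in $C(t')$ are zero, so column $\epsilon$ alone contributes a squared error $\gtrsim h^{1-2/\beta}$. If this is $O(1/n)$, then $h=\Omega(m)$.

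On the other hand, $r$ is at most the number of vertices of weight above $1$ plus the number of edges between the other vertices. By Proposition 3, both have expectation $O(m)$. Hence $\mathbb Er\lesssim m$. □

Every basis therefore attains the dimension-free rate that Denis et al. (2016) established for the complete matrix. Up to a constant factor, a minimal basis has the least expected size at which a sub-block can estimate all of $\mathbf H_f$ at that rate.

## 6 Conclusions

For i.i.d. samples from sources with bounded dependence and aperiodicity, which include almost every HMM, leaf removal reduces the empirical Hankel matrix to a core that is bounded in probability. Exact minimal basis selection and the construction of a minimal automaton then take linear time whp, and every basis retains the estimation rate of the complete matrix. We leave open the corresponding questions for HMMs whose zero parameters violate (A) and for truncated substring counts.

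## References

R. Bailly, F. Denis, and L. Ralaivola. 2009. Grammatical inference as a principal component analysis problem. In *ICML*.

B. Balle, A. Quattoni, and X. Carreras. 2012. Local loss optimization in operator models: A new insight into spectral learning. In *ICML*.

A. D. Barbour and P. Hall. 1984. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95.

M. Bauer and O. Golinelli. 2001. Exactly solvable model with two conductor-insulator transitions driven by impurities. *Phys. Rev. Lett.*, 86.

A. Chatterjee, J. H. Lee, and H. Zhu. 2025. Asymptotic size of the Karp–Sipser core in configuration model. arXiv:2508.19453.

H. Y. Cheung, T. C. Kwok, and L. C. Lau. 2013. Fast matrix rank algorithms and applications. *J. ACM*, 60(5).

G. Choquet and J. Deny. 1960. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris*, 250.

F. Denis, M. Gybels, and A. Habrard. 2016. Dimension-free concentration bounds on Hankel matrices for spectral learning. *JMLR*, 17.

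C. Di, D. Proietti, I. E. Telatar, T. Richardson, and R. Urbanke. 2002. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Trans. Inf. Theory*, 48(6).

M. Fliess. 1974. Matrices de Hankel. *J. Math. Pures Appl.*, 53.

M. Glasgow, M. Kwan, A. Sah, and M. Sawhney. 2023. The exact rank of sparse random graphs. arXiv:2303.05435.

D. Hsu, S. M. Kakade, and T. Zhang. 2012. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 78(5).

R. M. Karp and M. Sipser. 1981. Maximum matchings in sparse random graphs. In *FOCS*.

S. P. Lalley. 1989. Renewal theorems in symbolic dynamics, with applications to geodesic flows, noneuclidean tessellations and their fractal limits. *Acta Math.*, 163.

Y.-Y. Liu, E. Csóka, H. Zhou, and M. Pósfai. 2012. Core percolation on complex networks. arXiv:1206.2550.

G. A. Miller. 1957. Some effects of intermittent silence. *Amer. J. Psychology*, 70.

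A. Quattoni, X. Carreras, and M. Gallé. 2017. A maximum matching algorithm for basis selection in spectral learning. In *AISTATS*.

A. Rouault. 1978. Lois de Zipf et sources markoviennes. *Ann. Inst. H. Poincaré B*, 14(2).

Y. Zhao and G. Penn. A full numerical rank basis selection algorithm for spectral learning.
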